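# The Boolean Closure of Finite Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finite elasticity, as corrected by Motoki and Shinohara, is preserved by unions and intersections but not by complements. We determine exactly which classes of languages arise from a class with finite elasticity by a fixed Boolean operation. The corrected definition turns out to be order 1 of a strict hierarchy. A class consists of $n$-fold nested differences over a class with finite elasticity if and only if it has finite elasticity of order $n$ and no infinite Littlestone tree. Wright's original definition, imposed on such a class and on its complements, holds exactly when the components can be chosen with no infinite chain of intersections. These two characterizations are not effective. For indexed families of finite Littlestone dimension $d$, we effectively construct $(d+1)$-fold nested differences over an indexed family with finite elasticity, and $d+1$ is optimal.

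## 1. Preliminaries

Let $u_1,u_2,\ldots$ be an effective list, without repetitions, of the words over a finite alphabet $\Sigma$. For a language $X$, we put $X(w)=1$ if $w\in X$ and $X(w)=0$ otherwise. A class $L_1,L_2,\ldots$ is an *indexed family* if $L_i(w)$ is computable from $i$ and $w$. Classes are nonempty, and are not assumed to be indexed families unless we say so. We put $e(j)=1$ for even $j$ and $e(j)=0$ for odd $j$.

DEFINITION [13] A class $C$ has *infinite elasticity* if there are words $w_1,w_2,\ldots$ and languages $L_1,L_2,\ldots$ in $C$ such that $w_a\notin L_a$ for all $a$, and $w_a\in L_b$ whenever $a<b$. Otherwise $C$ has *finite elasticity*.

The formulation in [13] has an additional initial word, which makes no difference.

DEFINITION A *ladder* of $C$ is a finite or infinite sequence of words $w_a$ and languages $L_a\in C$ such that $w_a\in L_b$ if and only if $a<b$. We call $C$ *ladder-free* if neither $C$ nor the class of complements of its members has an infinite ladder.

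Wright [16] looked for a condition that implies inferability from positive data [2, 5] and is preserved by unions. He proposed the absence of infinite ladders. Motoki and Shinohara [13] showed that this is not enough, using the class that consists of $\Sigma^*$ and all $\Sigma^*-\{w\}$. They proved that indexed families with finite elasticity are inferable. Moriyama and Sato [12] and Kanazawa [9] found further operations that preserve finite elasticity, and Akama [1] showed that every monotone continuous operation does so. Complementation does not [12]. Indeed, the counterexample of [13] consists of the complements of a class with finite elasticity.

This leaves two questions. Which classes are reached when nonmonotone operations are allowed? And is the gap between the two definitions only a matter of such operations?

DEFINITION Let $f:\{0,1\}^k\to\{0,1\}$. A class $C$ is an *$f$-combination* of a class $D$ if for every $L\in C$ there are $A_1,\ldots,A_k\in D$ with $L(w)=f(A_1(w),\ldots,A_k(w))$ for all $w$. It is a *Boolean combination* of $D$ if this holds for some $f$. It is an *$n$-fold nested difference* over $D$ if every $L\in C$ has the form
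$$A_1-(A_2-(\cdots-A_n)\cdots),\qquad A_1\supseteq\cdots\supseteq A_n,\quad A_i\in D.$$
The *depth* of $C$ is the least $n\ge1$ for which this holds with some $D$ of finite elasticity. It is $\infty$ if there is no such $n$.

Nested differences were studied in learning by Helmbold, Sloan and Warmuth [6], who start from given components. Here we ask when suitable components exist.

We say that $D$ is *chain-finite* if it has finite elasticity and there are no sequences $w_a$ and $L_a\in D$ with $w_a\notin L_a$ for all $a$ and $w_b\in L_a$ whenever $a<b$. The first requirement excludes infinite ascending chains of intersections of members of $D$, and the second excludes infinite descending ones.

An $n$-fold nested difference is described by its *level function* $\rho(w,L)\in\{0,\ldots,n\}$, the number of components of $L$ that contain $w$. The number $\rho(w,L)$ is odd exactly when $w\in L$. Conversely, any function with this property gives a nested difference with components $\{w\mid\rho(w,L)\ge t\}$, $1\le t\le n$. In an infinite sequence of components, some $t$ occurs infinitely often. Hence the components have finite elasticity if every infinite sequence $(w_a,L_a)$, with distinct words and distinct languages, has indices $a<b$ such that
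$$\rho(w_a,L_b)\le\rho(w_a,L_a).\tag{1}$$
They are chain-finite if every such sequence also has indices $a<b$ such that
$$\rho(w_b,L_a)\le\rho(w_a,L_a).\tag{2}$$
The same holds with indices in place of languages.

We write $X\equiv_mY$ if $X$ and $Y$ agree on $u_1,\ldots,u_m$. We write $X_a\to X$ if, for each $m$, we have $X_a\equiv_mX$ for all large $a$. Every sequence of languages has a convergent subsequence. The *closure* $\overline C$ consists of all limits of sequences from $C$.

DEFINITION [4, 10] A *Littlestone tree* of $C$ is a complete binary tree, finite or infinite, whose internal nodes carry words and which has the following property. For each finite path from the root, some member of $C$ contains the words at which the path turns right and omits those at which it turns left. The *dimension* $\dim C$ is the supremum of the heights of these trees. We put $\dim\emptyset=-1$.

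The dimension is the optimal mistake bound for on-line learning [10]. If a word splits a class into two parts of dimension at least $R$, then the class has dimension at least $R+1$. By a theorem of Shelah (see [7]), $\dim C$ is finite if and only if the lengths of the ladders of $C$ are bounded. In particular, classes of finite dimension are ladder-free.

The next two facts are standard. The second is the idea behind procedure A in [13].

LEMMA 1 A class $C$ has an infinite Littlestone tree if and only if $\overline C$ is uncountable.

*Proof.* By compactness, each infinite path of such a tree is realized by a member of $\overline C$, and different paths give different members.

Conversely, every uncountable class is split by some word into two uncountable parts. Otherwise, deleting a countable part for each word would leave at most one language. Repeated splitting gives an infinite Littlestone tree of $\overline C$. Each of its finite paths is also realized in $C$. □

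LEMMA 2 If $D$ has finite elasticity, then every $Y\in\overline D$ has a finite subset $T$ such that $Y=\bigcap\{A\in D\mid T\subseteq A\}$. In particular, $\overline D$ is countable.

*Proof.* There is a finite $T\subseteq Y$ such that every member of $D$ containing $T$ contains $Y$. Otherwise, having chosen $w_1,\ldots,w_{a-1}\in Y$, we could always find $L_a\in D$ that contains these words and omits some $w_a\in Y$. This would give infinite elasticity. Since $Y$ is a limit of members of $D$, each word outside $Y$ is omitted by a member that contains $T$. □

## 2. Two Obstructions

Let $[\mathbb N]^n$ be the set of strictly increasing $n$-tuples of positive integers. For $0\le j<n$, we write $s<_jt$ if $s$ and $t$ have the same first $j$ entries and $s_n<t_{j+1}$. We write $s<_nt$ if $s=t$.

DEFINITION Let $n\ge1$. A class $C$ has *infinite elasticity of order $n$* if there are words $w_s$ and languages $L_s\in C$, for $s\in[\mathbb N]^n$, such that
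$$L_t(w_s)=e(j)\quad\text{whenever }s<_jt\qquad(0\le j\le n).$$
Otherwise $C$ has *finite elasticity of order $n$*.

Order 1 is exactly the definition of Motoki and Shinohara.

LEMMA 3 Let $C$ be an $f$-combination of a class $D$ with finite elasticity, where $f$ has $k$ arguments. Then $\overline C$ is countable. If $C$ has infinite elasticity of order $n$, then there are $v_0\le\cdots\le v_n$ in $\{0,1\}^k$, ordered coordinatewise, with $f(v_j)=e(j)$ for all $j$.

*Proof.* Fix components for each member of $C$. If $L_a\to X$, pass to a subsequence along which all $k$ components converge. Then $X$ is obtained by applying $f$ to members of $\overline D$. By Lemma 2, $\overline C$ is countable.

Now let $w_s$ and $L_s$ witness infinite elasticity of order $n$. Let $v(s,t)\in\{0,1\}^k$ record which components of $L_t$ contain $w_s$. For each $j$, the pairs $s<_jt$ correspond bijectively to the sets of $2n-j$ positive integers. By Ramsey's theorem, there is an infinite set $H$ on which $v(s,t)$ has a constant value $v_j$ for $s<_jt$, for each $j$. Clearly $f(v_j)=e(j)$.

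Fix $j<n$. Reserve the $j$ least elements of $H$, and cut the rest into consecutive blocks of $2(n-j)-1$ elements. The reserved elements and the $a$-th block determine a pair $s^a<_{j+1}t^a$. For $a<b$ we have $s^a<_jt^b$. Suppose the $i$-th coordinate is 1 in $v_j$ and 0 in $v_{j+1}$. Then the words $w_{s^a}$ and the $i$-th components of the languages $L_{t^a}$ give $D$ infinite elasticity. Hence $v_j\le v_{j+1}$. □

These vectors are distinct, so $n\le k$. Thus there are two obstructions to being a Boolean combination of a class with finite elasticity. Neither implies the other, as the following indexed families show.

EXAMPLE 1 Code tuples by words. For $t\in[\mathbb N]^n$, let $L_t$ consist of those $s\in[\mathbb N]^n$ whose longest common prefix with $t$ has even length. The class $E_n$ of these languages has infinite elasticity of order $n$, with $w_s=s$.

We claim that the languages $L_t$ with $t$ extending a given tuple $p$ form a class of dimension at most $n-|p|$. This is clear if $|p|=n$. Otherwise, a word that splits the class must code a tuple $s$ extending $p$. All $t$ with $L_t(s)\ne e(|p|)$ share their first $|p|+1$ entries with $s$. By induction, one side of the split has dimension at most $n-|p|-1$, which proves the claim. So $\dim E_n\le n$.

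The class $E=\bigcup_nE_n$ has infinite elasticity of every order. Languages from different $E_n$ are disjoint. So an infinite ladder of $E$, or of its complements, would lie within one $E_n$ apart from its first term, which is impossible. Thus $E$ is ladder-free. Its closure is $\{\emptyset\}\cup\bigcup_n\overline{E_n}$, which is countable by Lemma 1.

EXAMPLE 2 For each binary word $x$, let $L_x$ be the set of prefixes of $x$. Every infinite binary word gives a limit of these languages, so the closure is uncountable.

However, this class has finite elasticity of order 2. Suppose $w_s$ and $L_s$ witness the contrary, and let $1<b<c$. The words $w_{(1,b)}$ and $w_{(1,c)}$ both belong to $L_{(c+1,c+2)}$, so one is a prefix of the other. The language $L_{(1,c)}$ contains the second but not the first. Hence $w_{(1,c)}$ is shorter than $w_{(1,b)}$, and we obtain an infinite descending sequence of lengths.

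## 3. Characterization of the Boolean Closure

There are no other obstructions. The proof passes through a notion of learning from positive and negative data.

A *learner* assigns a language $H_k(X)$ to each finite sequence $X(u_1),\ldots,X(u_k)$, with $H_0(X)=\emptyset$. It need not be effective. It *identifies* $X$ if $H_k(X)=X$ for all large $k$. It *revises* a word $w$ at stage $k$ if $H_k(X)$ and $H_{k-1}(X)$ disagree on $w$. Revising each word at most once is strong monotonicity [8].

THEOREM 1 For every class $C$ and every $n\ge1$, the following are equivalent.

(a) $C$ has depth at most $n$.

(b) $C$ has finite elasticity of order $n$ and no infinite Littlestone tree.

(c) Some learner identifies every $X\in\overline C$ and, on each such $X$, revises each word at most $n$ times.

*Proof.* (a) ⇒ (b). Apply Lemmas 1 and 3 with $f$ the parity function of $n$ arguments. There is no strictly increasing chain of $n+1$ nonzero vectors in $\{0,1\}^n$.

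(b) ⇒ (c). By downward recursion on $j\le n$, we define when a sequence $(X_0,\ldots,X_j)$ from $\overline C$ is *alternating*.

- For $j=n$, it is alternating if some word $w$ satisfies $X_i(w)=e(i)$ for all $i\le n$.
- For $j<n$, it is alternating if for every $m$ there is $Y\in\overline C$ such that $Y\equiv_mX_j$ and $(X_0,\ldots,X_j,Y)$ is alternating.

*Claim. If $C$ has finite elasticity of order $n$, then no sequence $(X_0)$ is alternating.*

Suppose $(X_0)$ is alternating, and assign $X_0$ to the empty tuple. Recursively choose languages $X_s\in\overline C$ for all increasing tuples $s$ of length at most $n$, so that $X_{sa}\equiv_aX_s$ and the languages along the prefixes of each tuple form an alternating sequence. For $s\in[\mathbb N]^n$, choose a word $w_s$ with $X_{s|j}(w_s)=e(j)$ for all $j\le n$, where $s|j$ is the prefix of length $j$. Choose $L_s\in C$ that agrees with $X_s$ on $w_s$ and on the first $s_n$ words.

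Next choose an infinite set $G$ of integers so sparse that $w_s\in\{u_1,\ldots,u_b\}$ whenever $s$ has entries in $G$, $b\in G$ and $b>s_n$. This is possible because only finitely many tuples lie below any bound. Let $s<_jt$ have entries in $G$, with $j<n$. Then $L_t$ agrees with $X_{t|j}=X_{s|j}$ on the first $t_{j+1}$ words, and these include $w_s$. So $L_t(w_s)=e(j)$. For $j=n$ this holds by the choice of $L_s$. Renumbering $G$ gives infinite elasticity of order $n$, and the claim follows.

For each nonalternating $\sigma=(X_0,\ldots,X_j)$ with $j<n$, fix a number $m(\sigma)$ such that $\sigma Y$ is nonalternating for every $Y\in\overline C$ with $Y\equiv_{m(\sigma)}X_j$. For all other finite sequences put $m(\sigma)=0$. By Lemma 1, we can list $\overline C$ as $Z_1,Z_2,\ldots$. We use identification by enumeration [5], but we delay each conjecture.

```
procedure M;
input:    X(u_1), X(u_2), ... for some X in the closure of C;
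output:   conjectures H_1(X), H_2(X), ...;
method:
  begin
    H := ∅;  S := the empty sequence;
    for k := 1, 2, ... do
    begin
      Z := the first Z_i that agrees with X on u_1, ..., u_k;
      if Z ≠ H and k ≥ m(σZ) for every subsequence σ of S
        then begin H := Z; append Z to S end;
      output H
    end
  end;
```

From some stage on, $Z=X$. After that, $S$ stays fixed as long as $H\ne X$. Only finitely many bounds $m(\sigma X)$ must then be reached, so $M$ identifies $X$.

Suppose that some word is revised $n+1$ times. Then $S$ has an alternating subsequence $(X_0,\ldots,X_n)$. By the claim, $(X_0)$ is nonalternating. Assume that $\sigma=(X_0,\ldots,X_j)$ is nonalternating, with $j<n$. The language $X_j$ was appended at a stage $k\ge m(\sigma)$, and $X_{j+1}$ was appended later. Hence $X_{j+1}\equiv_kX\equiv_kX_j$, and $\sigma X_{j+1}$ is nonalternating. By induction $(X_0,\ldots,X_n)$ is nonalternating, a contradiction.

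(c) ⇒ (a). Call stage $k$ *consistent* for $X$ if $H_k(X)\equiv_kX$. This depends only on the first $k$ data. Stage 0 and all large stages are consistent. For $X\in\overline C$, let $\rho(w,X)$ be the number of times the membership of $w$ changes along the conjectures at consistent stages. This number is at most $n$, and it is odd exactly when $w\in X$.

To verify (1), we may assume that $L_a\to X$. Choose $k_0$ such that $H_k(X)=X$ for $k\ge k_0$, and fix $a$ with $L_a\equiv_{k_0}X$. The runs on $L_a$ and $X$ agree up to stage $k_0$, so
$$\rho(w_a,L_a)\ge\rho(w_a,X).$$
Choose $k\ge k_0$ with $w_a\in\{u_1,\ldots,u_k\}$, and then $b>a$ with $L_b\equiv_kX$. The runs on $L_b$ and $X$ agree up to stage $k$. Every later consistent conjecture for $L_b$ agrees with $X$ on $w_a$. Hence $\rho(w_a,L_b)=\rho(w_a,X)$, and (1) follows. □

COROLLARY 1 A class is a Boolean combination of a class with finite elasticity if and only if it has finite elasticity of some order and no infinite Littlestone tree. In that case its depth is the least such order.

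*Proof.* Combine Lemmas 1 and 3 with Theorem 1. □

## 4. The Role of Wright's Definition

By Example 1, Wright's condition alone does not give finite depth. It does, however, decide exactly when the components can satisfy both chain conditions.

Let $C=L_1,L_2,\ldots$ be countable. The *profile* of a word $w$ is the set $P_w=\{i\mid w\in L_i\}$. Let $C^*$ be the class of all profiles. We apply the notions $\equiv_m$, closure and dimension to sets of integers as we do to languages. The following lemma is a case of Grothendieck's double limit theorem (see [3]). We include its proof.

LEMMA 4 Let $C$ be ladder-free. Then $\overline C$ and $\overline{C^*}$ are countable. There is a pairing $\langle P,X\rangle\in\{0,1\}$ on $\overline{C^*}\times\overline C$ with $\langle P_w,X\rangle=X(w)$ and $\langle P,L_i\rangle=P(i)$. For each $P$ and $X$ there is $m$ such that
$$\langle P',X\rangle=\langle P,X\rangle=\langle P,X'\rangle\tag{3}$$
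for all $P'\in\overline{C^*}$ and $X'\in\overline C$ with $P'\equiv_mP$ and $X'\equiv_mX$.

*Proof.* First assume that $C$ is countable. Let $P_{w_a}\to P$ and $L_{i_b}\to X$. We show that the sequences $X(w_a)$ and $P(i_b)$ converge to the same value.

Otherwise, after passing to subsequences, $X(w_a)=c$ and $P(i_b)=1-c$ for all $a,b$. For fixed $a$, we then have $L_{i_b}(w_a)=c$ for all large $b$. For fixed $b$, we have $L_{i_b}(w_a)=1-c$ for all large $a$. Selecting languages and words alternately gives sequences with $L'_b(w'_a)=c$ exactly when $a<b$. This is an infinite ladder of $C$ or of its complements.

The common limit does not depend on either sequence, since we can vary one at a time. Call it $\langle P,X\rangle$. Constant sequences give the two stated identities. There is $m$ such that $P(i)=\langle P,X\rangle$ whenever $L_i\equiv_mX$, since otherwise some sequence converging to $X$ would give the other value. Taking limits gives the second equation of (3). The first is symmetric.

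Fix $X$. By (3) and compactness, there is $m$ such that $\langle P,X\rangle$ depends only on $P(1),\ldots,P(m)$. So $X$ is a Boolean function of $L_1,\ldots,L_m$, and $\overline C$ is countable. By symmetry, so is $\overline{C^*}$. Finally, every class has a countable subclass with the same closure, so every ladder-free class is countable. □

THEOREM 2 Let $n\ge1$. A class $C$ is an $n$-fold nested difference over a chain-finite class if and only if it is ladder-free and has finite elasticity of order $n$.

*Proof.* Suppose $C$ is such a nested difference, with level function $\rho$. By Theorem 1, it has finite elasticity of order $n$. Suppose also that $(w_a,L_a)$ gives an infinite ladder of $C$ or of its complements. By Ramsey's theorem, we may assume that $\rho(w_a,L_b)=r$ for $a<b$ and $\rho(w_a,L_b)=r'$ for $a>b$. These two numbers have different parities. If $r>r'$, the words $w_{2a+1}$ and the $r$-th components of $L_{2a}$ give infinite elasticity. If $r<r'$, the words $w_{2a}$ and the $r'$-th components of $L_{2a+1}$ violate the second requirement of chain-finiteness.

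For the converse, we work with pairs $(P,X)\in\overline{C^*}\times\overline C$. We call $\langle P,X\rangle$ the *value* of the pair, and we apply $\equiv_m$ and limits to both entries. Let $B_n$ be the set of pairs of value $e(n)$. For $j<n$, let $B_j$ be the set of pairs of value $e(j)$ that are limits of pairs in $B_{j+1}$. This is Hausdorff's construction of residues.

We first show that $B_0$ is empty. We prove the following by downward induction on $j$:

*If $(P,X_j)\in B_j$ and $\langle P,X_i\rangle=e(i)$ for all $i<j$, then $(X_0,\ldots,X_j)$ is alternating.*

For $j=n$, (3) shows that any word whose profile is close enough to $P$ is a witness. For $j<n$, take $(P',Y)\in B_{j+1}$ arbitrarily close to $(P,X_j)$. By (3), we may assume that $\langle P',X_i\rangle=e(i)$ for all $i\le j$, so $(X_0,\ldots,X_j,Y)$ is alternating. This completes the induction. The claim in the proof of Theorem 1 now gives $B_0=\emptyset$.

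For each pair $\pi$, choose $m(\pi)$ with the following property. If $j<n$ and $\pi$ has value $e(j)$ but is not in $B_j$, then no pair $\pi'\equiv_{m(\pi)}\pi$ is in $B_{j+1}$.

Fix lists of $\overline{C^*}$ and $\overline C$. On input $(P,X)$, the *candidate* $\pi_k$ at stage $k$ consists of the first listed $P'\equiv_kP$ and the first listed $X'\equiv_kX$. It is *accepted* if $k\ge m(\pi_k)$. For all large $k$, the candidate is $(P,X)$ and is accepted. Write 0 followed by the values of the accepted candidates, and let $\rho(P,X)$ be the number of changes in this sequence. Put $\rho(w,L)=\rho(P_w,L)$. This number is odd exactly when $w\in L$.

If there were $n+1$ changes, there would be successively accepted candidates $\pi^0,\ldots,\pi^n$ with values $e(0),\ldots,e(n)$. We have $\pi^0\notin B_0$ and $\pi^{j+1}\equiv_{m(\pi^j)}\pi^j$. By induction $\pi^n\notin B_n$, contrary to the definition of $B_n$. So $\rho\le n$.

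To verify (1), we may assume that $P_{w_a}\to P$ and $L_a\to X$. Put $c=\langle P,X\rangle$. Choose $k_0$ so large that (3) holds with $m=k_0$, and that on input $(P,X)$ this pair is the accepted candidate from stage $k_0$ on. Fix $a$ with $(P_{w_a},L_a)\equiv_{k_0}(P,X)$. Then
$$\rho(w_a,L_a)\ge\rho(P,X).$$

When the first input is $P_{w_a}$, the first entries of the candidates at stages $\ge k_0$ form a finite set $F$. This set does not depend on the second input. Each $P'\in F$ satisfies $P'\equiv_{k_0}P$, so $\langle P',X\rangle=c$. By (3), there is $k\ge k_0$ such that $\langle P',X'\rangle=c$ for all $P'\in F$ and all $X'\equiv_kX$ in $\overline C$.

Choose $b>a$ with $L_b\equiv_kX$, and consider the input $(P_{w_a},L_b)$. The second entry of the candidate is $X$ at stages $k_0,\ldots,k$, and it is $\equiv_kX$ afterwards. So every candidate from stage $k_0$ on has value $c$. Hence $\rho(w_a,L_b)=\rho(P,X)$, which proves (1). Exchanging the roles of the two entries proves (2). □

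## 5. Effective Decompositions

For indexed families, we would like the components to form an indexed family too. This is not always possible.

EXAMPLE 3 With an oracle for the halting problem, one can uniformly decide all finite Boolean combinations of recursively enumerable languages. By diagonalization, some language $X$ is computable from this oracle but is not such a combination. By the limit lemma, there is an indexed family with $L_i\to X$.

We have $L_i=(L_i\cup X)-(X-L_i)$. A word that lies in $L_i\cup X$ for infinitely many $i$ does so for all $i$, and no word lies in $X-L_i$ for infinitely many $i$. So these components have finite elasticity, and the depth is at most 2.

Suppose the family were a Boolean combination of an indexed family $D$ with finite elasticity. As in Lemma 3, $X$ would be a Boolean function of finitely many members of $\overline D$. By Lemma 2, these have recursively enumerable complements. This contradicts the choice of $X$.

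This difficulty disappears when the lengths of the ladders are bounded. In that case $C^*$ also has bounded ladders, so $\dim C^*$ is finite. The dimension of a subclass need not be computable, and the constructions below use only finite approximations to it.

THEOREM 3 Let $C=L_1,L_2,\ldots$ be an indexed family of finite dimension $d$, and put $d^*=\dim C^*$.

(a) $C$ is a $(d+1)$-fold nested difference over an indexed family with finite elasticity. For every $d\ge1$, the number $d+1$ is optimal, even if noneffective components are allowed.

(b) $C$ is a $(d+d^*+2)$-fold nested difference over a chain-finite indexed family.

In both cases, indices for the components of $L_i$ are computable from $i$.

*Proof.* We define computable level functions $\rho(k,i)$ for the word $u_k$ and the index $i$. In (1) and (2) we then consider sequences $(k_a,i_a)$ with $k_a\to\infty$ and $i_a\to\infty$.

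(a) Let $r(k,i)$ be the dimension of the class $\{L_j\mid j\le i,\ L_j\equiv_kL_i\}$ restricted to the words $u_1,\ldots,u_i$. It is computable, and $0\le r(k,i)\le d$. Let $\rho(k,i)$ be whichever of $d-r(k,i)$ and $d-r(k,i)+1$ is congruent to $L_i(u_k)$ modulo 2.

To verify (1), assume that $L_{i_a}\to X$. The dimension of $C_m=\{L\in C\mid L\equiv_mX\}$ is nonincreasing in $m$, so it has a constant value $R$ for $m\ge m_0$. Fix $a$ with $k_a\ge m_0$ and $L_{i_a}\equiv_{m_0}X$. Then $r(k_a,i_a)\le R$. For all large $b$, we have $L_{i_b}\equiv_{k_a}X$ and $r(k_a,i_b)=R$, because a tree of height $R$ involves only finitely many words and languages.

If $r(k_a,i_a)<R$, then
$$\rho(k_a,i_a)\ge d-R+1\ge\rho(k_a,i_b).$$
If $r(k_a,i_a)=R$, then $L_{i_a}$ and $X$ agree on $u_{k_a}$. Otherwise this word would split $C_{m_0}$ into two parts of dimension at least $R$. Hence $\rho(k_a,i_a)=\rho(k_a,i_b)$. In both cases (1) holds.

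For optimality, the class $E_d$ of Example 1 has dimension at most $d$, and its depth exceeds $d$ by Theorem 1. By the bound just proved, its dimension is exactly $d$ and its depth is exactly $d+1$.

(b) For $s\le\infty$, *table $s$* consists of the bits $L_i(u_k)$ with $i,k\le s$. Given $\alpha,\beta\in\{0,1\}^m$ with $m\le s$, put
$$J=\{k\le s\mid (L_1(u_k),\ldots,L_m(u_k))=\alpha\},$$
$$I=\{i\le s\mid (L_i(u_1),\ldots,L_i(u_m))=\beta\}.$$
The dimension of a subset of $I$ or $J$ means that of the corresponding languages or profiles, restricted to table $s$. We say that a bit $c$ is *supported* at $(\alpha,\beta)$ if at least one of the following holds.

(i) For every $k\in J$, the set $\{i\in I\mid L_i(u_k)\ne c\}$ has smaller dimension than $I$.

(ii) For every $i\in I$, the set $\{k\in J\mid L_i(u_k)\ne c\}$ has smaller dimension than $J$.

For fixed $(\alpha,\beta)$, all large finite tables give the same answers as table $\infty$. Indeed, each dimension increases with $s$ to its value in table $\infty$. If (i) holds there, it holds as soon as $\dim I$ has reached its final value. If (i) fails there, the failure is witnessed by one $k$ and one finite tree. The same applies to (ii).

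```
procedure B;
input:    k and i;
output:   ρ(k, i);
method:
  begin
    c := 0;  r := 0;
    for m := 1 to min(k, i) do
    begin
      α := (L_1(u_k), ..., L_m(u_k));
      β := (L_i(u_1), ..., L_i(u_m));
      if, in table max(k, i), 1-c is supported at (α, β) and c is not
        then begin c := 1-c; r := r+1 end
    end;
    if c ≠ L_i(u_k) then r := r+1;
    output r
  end;
```

The output has the required parity. During a run, $I$ and $J$ are nonempty and only shrink, so $\dim I+\dim J$ takes at most $d+d^*+1$ values. While this sum is constant, a supported bit remains supported, so $c$ changes at most once. Hence $\rho\le d+d^*+2$.

Assume that $P_{u_{k_a}}\to P$ and $L_{i_a}\to X$, and put $c_0=\langle P,X\rangle$. In table $\infty$, let $J_m$ and $I_m$ be the sets given by the first $m$ bits of $P$ and $X$. Choose $m_0\ge1$ such that their dimensions are constant for $m\ge m_0$, and such that (3) holds with $m=m_0$.

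Let $m\ge m_0$ and $k\in J_{m_0}$. Then $X(u_k)=c_0$. So the set $\{i\in I_m\mid L_i(u_k)=c_0\}$ contains $I_{\max(m,k)}$ and has the same dimension as $I_m$. It follows that
$$\dim\{i\in I_m\mid L_i(u_k)\ne c_0\}<\dim I_m.\tag{4}$$
The symmetric statements hold for $J_m$ and $i\in I_{m_0}$. In particular, at the first $m_0$ bits of $P$ and $X$, the bit $c_0$ is supported and $1-c_0$ is not. Run the loop for $m_0$ steps on these bits in table $\infty$. It ends with $c=c_0$ and with some value $r=N$.

Fix a large $a$. The run on $(k_a,i_a)$ begins with those same $m_0$ steps, so $\rho(k_a,i_a)\ge N$. Now let $b$ be much larger than $a$. The run on $(k_a,i_b)$ has $k_a$ steps. In each of them, $\beta$ is an initial segment of $X$ and the answers agree with table $\infty$. After step $m_0$ we have $J\subseteq J_{m_0}$, so $c_0$ remains supported by (4). Finally, $L_{i_b}(u_{k_a})=X(u_{k_a})=c_0$. Hence $\rho(k_a,i_b)=N$, which proves (1). The symmetric argument gives $\rho(k_b,i_a)=N$, which proves (2). □

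COROLLARY 2 Every class of finite dimension $d$ is a $(d+1)$-fold nested difference over a chain-finite class. Here the components are not claimed to be effective.

*Proof.* The class is ladder-free, and hence countable by Lemma 4. The proof of Theorem 3(a), without computability, shows that its depth is at most $d+1$. Now apply Theorems 1 and 2. □

## 6. Discussion

Both questions of Section 1 are now answered. Corollary 1 describes the Boolean closure of finite elasticity, and the classes $E_n$ show that its hierarchy of depths is strict. Every indexed family with bounded ladders is effectively a Boolean combination of an indexed family with finite elasticity. In this sense the counterexample of [13], which has dimension 1 and depth 2, is typical. Without a bound on the ladders, Example 1 shows that the gap between the two definitions is wider.

The components in Theorem 3 are inferable from positive data by [13]. The family itself need not be, as that same counterexample shows.

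There is a parallel question in model theory. Formulas with bounded ladders are called *stable*, and formulas with uniformly bounded elasticity are called *equations* [14]. Hrushovski and Srour (see [11]) and Sela [15] found stable structures in which some definable family is not a Boolean combination of equations. By Corollary 2, every definable family in a countable stable structure is nevertheless a Boolean combination of a chain-finite class. This includes Sela's families in free groups. There is no conflict, because our components need not be definable, and we place no uniform bound on the lengths of their finite chains.

We leave two questions open. Does every ladder-free indexed family of finite depth have an effective decomposition? Can the number $d+d^*+2$ in Theorem 3(b) be lowered to $d+1$?
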